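# Sharing the Total Information Rate among Parallel Gaussian Channels: Polymatroid Limitations of Continuous-Time Filtering and Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duncan's theorem splits the total information rate of a vector Gaussian channel into shares, one causal estimation error for each component channel. We determine which shares can be produced by one constant scalar gain per channel. We first treat noise-free linear plants that are time-invariant, or have a uniformly antistable part with bounded stationary ergodic coefficients. If the unstable modes are jointly observable and the initial state has finite covariance and entropy, the shares fill exactly the relative interior of a polymatroid base polytope, and they determine the gains up to trivial scalings. We then treat stationary nonlinear plants in which each output has finite power and either is determined by its own past or has infinite entropy rate. There the closure of the set of shares is the polymatroid of Kolmogorov–Sinai entropies of the outputs. By duality, we obtain a closed-form necessary and sufficient condition for mean-square stabilizability of a linear time-invariant plant with independent multiplicative white noise on each scalar input.

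## 1. Introduction

Many limitations of control and filtering are conservation laws. Bode's integral lets a designer move sensitivity between frequencies, while the unstable poles fix its total. The same sum of poles governs the error of the optimal linear filter under vanishing process noise (Braslavsky et al., 1999) and the power needed for stabilization over a Gaussian channel (Braslavsky et al., 2007). Wan, Li and Hovakimyan (2022) unified these facts through Duncan's theorem. They identified the conserved quantity as a total information rate, equal to half a causal minimum mean-square error (MMSE), and studied it for linear time-invariant (LTI), linear time-varying (LTV) and nonlinear plants.

With several channels, the total is only part of the answer. Qiu et al. (2013) showed that the total capacity decides stabilizability when the designer may allocate it freely. For capacities fixed in advance, Chen et al. (2014) obtained a majorization condition by allowing an encoder and a decoder to mix the channels; see also Jin et al. (2026). Without mixing, Vargas et al. (2012a, 2012b, 2014) treated discrete-time plants, giving conditions for two channels, a constrained Riccati test, and feasible regions under diagonal scaling. For the related classical problem of control-dependent noise (Willems and Willems, 1976), the general test is a linear matrix inequality (Ait Rami and Zhou, 2000). Conditions indexed by subsets of channels are known for digital links with nonlinear coding (Nair et al., 2004; Matveev and Savkin, 2005).

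The I-MMSE description raises a question about the error itself. A squared error is a sum over coordinates, so Duncan's theorem assigns each channel a definite share of the total information rate. *How far can these shares be moved between channels by changing only the channel gains?* To our knowledge this has not been asked. Our contributions are as follows.

(C1) For noise-free LTI and ergodic LTV plants satisfying (A1)–(A4) below, the attainable shares form the relative interior of an explicit polytope. A group of sensors can carry at most the unstable poles, or Lyapunov exponents, that it observes. Apart from the fixed total, there is no other constraint. The gains producing given shares are unique up to trivial scalings (Proposition 3.3 and Theorem 3.4).

(C2) For stationary nonlinear plants, Kolmogorov–Sinai entropies take the place of poles. Under assumption (A5), which holds for noise-free analytic plants, the closure of the attainable set is the whole entropy polymatroid (Theorem 3.6). The assumption cannot be dropped (Appendix B).

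(C3) For stabilizable LTI plants, and for ergodic LTV plants satisfying (A6), constant gains and linear state feedback attain the interior of the capacity region of arbitrary causal schemes with channel-wise decoding (Proposition 4.2 and Theorem 4.4). For LTI plants, this also solves in closed form the stabilizability problem with independent multiplicative noises on scalar inputs (Corollary 4.3).

The closest earlier results are the following. When the state matrix is a multiple of the identity, the shares are proportional to leverage scores. In that case (C1) is the known description of matroid polytopes by scaling (Gelfand et al., 1987; Barthe, 1998), which rests on a convex potential. For general dynamics the share map is not a gradient (Appendix A). We use instead a substitution property familiar from demand theory (Berry et al., 2013). The widely separated gains of Qiu et al. (2013) correspond to vertices of our polytope, and our converse bounds for control follow the usual data-rate argument. The new point is that constant gains reach the whole relative interior.

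Section 2 formulates the problem. Sections 3 and 4 treat filtering and control, and Section 5 concludes.

*Notations:* Logarithms are natural, $H$ is Shannon entropy and $h$ is differential entropy. We write $[m]=\{1,\dots,m\}$, $S^c=[m]\setminus S$ and $q(S)=\sum_{i\in S}q_i$. For a vector function $r$, we write $r(S;s)=\sum_{i\in S}r_i(s)$. For signals, $y_S=(y_i)_{i\in S}$, and $y_a^b$ denotes the increments on $[a,b]$. The vector $s^{S,\delta}$ is $s$ with its entries outside $S$ multiplied by $\delta$. Finally, $\mathbf 1_S$ is the indicator vector of $S$, $\mathbf 1=\mathbf 1_{[m]}$, and $W^+$ is the pseudoinverse of $W$.

## 2. Preliminaries and Problem Formulation

### 2.1 Parallel Gaussian Channels

Consider $m$ channels, each possibly vector-valued,
$$dy_i=\phi_i(t)\,dt+dv_i,\qquad i\in[m].$$
The $v_i$ are independent standard Brownian motions. The input $\phi$ is a nonanticipative functional of $y$ and of a message $\mathsf M$ independent of $v$. We assume a unique strong solution with $\mathbb E\int_0^t|\phi|^2d\tau<\infty$ for all $t$.

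**Definition 2.1 (Share).** Let
$$I_i(t)=\frac12\int_0^t\mathbb E\big|\phi_i(\tau)-\mathbb E[\phi_i(\tau)\mid y_0^\tau]\big|^2d\tau ,$$
where the estimate uses all channels. The share of channel $i$ is $\bar I_i=\lim_{t\to\infty}I_i(t)/t$, when the limit exists.

**Lemma 2.2** (Duncan, 1970; Kadota et al., 1971). $I(y_0^t;\mathsf M)=\sum_iI_i(t)$.

Thus the shares add up to the total information rate. If $V$ is a function of the message, the lemma also gives $I(y_0^t;\mathsf M\mid V)$, with the estimates conditioned on $V$ as well.

### 2.2 Polymatroids

A *rank function* is a nondecreasing function $\rho$ on subsets of $[m]$ with $\rho(\emptyset)=0$ and $\rho(S)+\rho(T)\ge\rho(S\cap T)+\rho(S\cup T)$. Define
$$\mathcal P(\rho)=\{q\ge0:\ q(S)\le\rho(S)\ \ \forall S\},\qquad \mathcal B(\rho)=\{q\in\mathcal P(\rho):\ q([m])=\rho([m])\}.$$
These are the polymatroid and its base polytope. Infinite ranks are allowed in $\mathcal P(\rho)$ only. For finite $\rho$, put
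$$g(S)=\rho([m])-\rho(S^c),$$
and call $S$ a *separator* if $g(S)=\rho(S)$. We use three standard facts (Fujishige, 2005, Chapter II).

(P1) The separators are exactly the unions of blocks of a partition of $[m]$. The blocks are called *components*.

(P2) The relative interior $\operatorname{ri}\mathcal B(\rho)$ consists of the $q$ with $q(S)=\rho(S)$ for separators and $q(S)<\rho(S)$ for all other $S$.

(P3) If $c(S)\ge g(S)$ for all $S$, then $c\ge q$ for some $q\in\mathcal B(\rho)$.

### 2.3 Continuous-Time Filtering Systems

Sensor $i$ observes a noise-free output $z_i$ with a constant gain $s_i>0$:
$$dy_i=\sqrt{s_i}\,z_i(t)\,dt+dv_i. \tag{1}$$
The outputs are independent of $v$. We write $\bar I(s)=(\bar I_1,\dots,\bar I_m)$ and ask for the range of this map.

Linear plants are taken in modal form and without process noise:
$$\dot x_s=A_s(t)x_s,\qquad \dot x_u=A_u(t)x_u,\qquad z_i=D_i(t)x_s+C_i(t)x_u. \tag{2}$$
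Let $\Phi$ be the transition matrix of $A_u$. We impose the following assumptions.

(A1) All coefficients are bounded and measurable. There are $\gamma,\beta>0$ with $\|\Phi(\tau,t)\|\le\gamma e^{-\beta(t-\tau)}$ for $\tau\le t$. The transition matrix of $A_s$ grows at most polynomially.

(A2) The coefficients $(A_u,C_1,\dots,C_m)$ are a known sample path of a measurable stationary ergodic process on $\mathbb R$.

(A3) The initial state $x_0$ is independent of the channel noise, and has finite covariance and finite differential entropy.

The mean over the coefficient process is written $\langle\cdot\rangle$, and LTV statements hold for almost every coefficient path. Constant, periodic and quasi-periodic coefficients are special cases of (A2).

### 2.4 Continuous-Time Control Systems

Actuator $i$ receives an error signal $e_i$ and applies a decoded signal $\eta_i$:
$$de_i=u_i\,dt+dw_i,\qquad dx=A(t)x\,dt+\sum_i\bar B_i(t)\,d\eta_i. \tag{3}$$
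The $w_i$ are independent standard Brownian motions. In an *admissible scheme*, $u$ is any input allowed in Section 2.1, with message $x_0$ and possibly an independent random seed. Each $\eta_i$ is a continuous semimartingale that depends causally on $e_i$ alone. A *constant-gain scheme* has $\eta_i=\sqrt{s_i}\,e_i$.

A scheme is mean-square stabilizing if $\sup_t\mathbb E|x_t|^2<\infty$. The capacity that it uses on channel $i$ is half the input power,
$$p_i=\limsup_{t\to\infty}\frac1{2t}\int_0^t\mathbb E|u_i|^2d\tau .$$
In modal form, $B_i$ denotes the block of $\bar B_i$ acting on $x_u$, and (A2) is imposed on $(A_u,B_1,\dots,B_m)$.

## 3. Channel-wise Limitations of Filtering

### 3.1 General Filtering Limits

We first show that side information of zero rate affects none of the shares.

**Lemma 3.1.** *Let $V$ be a function of the message, which may be enlarged by variables independent of $v$. If $I(y_0^t;V)=o(t)$, then revealing $V$ to the filter changes each $I_i(t)$ by $o(t)$.*

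**Proof.** No $I_i(t)$ increases. By Lemma 2.2 and the chain rule, the decreases add up to $I(y_0^t;\mathsf M)-I(y_0^t;\mathsf M\mid V)=I(y_0^t;V)$. ∎

The next lemma reduces attainability to the behavior at extreme gains.

**Lemma 3.2.** *Let $J$ be finite, let $r:(0,\infty)^J\to\mathbb R^J$ be continuous, and let $q\in\mathbb R^J$. Suppose that every sequence $s^k\to s^\infty\in[0,\infty]^J$ satisfies:*

*(a) if $S=\{i:s_i^\infty=\infty\}$ is nonempty, then $\liminf_k r(S;s^k)>q(S)$;*

*(b) if $s^\infty$ is finite and $S=\{i:s_i^\infty=0\}$ is nonempty, then $\limsup_k r(S;s^k)<q(S)$.*

*Then $r(s)=q$ for some $s$.*

**Proof.** Map $s$ to the projection of $s+q-r(s)$ onto the box $[1/k,k]^J$. By Brouwer's theorem there is a fixed point $s^k$. It satisfies $r_i(s^k)\le q_i$ whenever $s_i^k>1/k$, and $r_i(s^k)\ge q_i$ whenever $s_i^k<k$. Pass to a subsequence converging in $[0,\infty]^J$. Condition (a) excludes infinite entries of the limit, and then (b) excludes zero entries. Hence $s^k$ is interior to the box for large $k$, and $r(s^k)=q$. ∎

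### 3.2 Filtering Limits in LTI Systems

**Proposition 3.3.** *Consider a noise-free LTI plant whose poles with positive real part are observable from the $m$ sensors together, and assume (A3). Let $\rho(S)$ be the sum, with multiplicity, of those poles that are observable from the sensors in $S$. Then the shares exist, and*
$$\{\bar I(s):s\in(0,\infty)^m\}=\operatorname{ri}\mathcal B(\rho).$$
*Moreover, $\bar I(s)=\bar I(s')$ if and only if $s_i'/s_i$ is constant on each component of $\rho$.*

**Proof.** Put the poles with nonpositive real part in $A_s$, and apply Theorem 3.4 below to constant coefficients. There $N_S$ is the unstable part of the subspace unobservable from $S$, and (5) reads $\rho(S)=\operatorname{tr}A_u-\operatorname{tr}(A_u|_{N_S})$. ∎

Summing over the channels recovers Proposition 4.5 of Wan et al. (2022). If each sensor alone observes all the unstable poles, then $\mathcal B(\rho)$ is a simplex. Every division of the pole sum into $m$ positive parts is then produced by exactly one ray of gains.

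### 3.3 Filtering Limits in LTV Systems

Define the Gramians
$$W_i(t)=\int_{-\infty}^t\Phi(\tau,t)^\top C_i(\tau)^\top C_i(\tau)\Phi(\tau,t)\,d\tau .$$
Under (A1) and (A2) they are bounded and stationary, and they satisfy
$$\dot W_i=-A_u^\top W_i-W_iA_u+C_i^\top C_i. \tag{4}$$
Let $N_S(t)=\bigcap_{i\in S}\ker W_i(t)$, and let $\Pi_S(t)$ be the orthogonal projector onto $N_S(t)^\perp$. Put
$$\rho(S)=\langle\operatorname{tr}(\Pi_SA_u)\rangle. \tag{5}$$
Step 1 below shows that $N_S$ is invariant. By Liouville's formula, $\rho(S)$ is therefore the sum of the Lyapunov exponents of the unstable dynamics observable from $S$. We assume joint observability.

(A4) $\sum_iW_i(0)$ is almost surely positive definite.

**Theorem 3.4.** *For the system (1)–(2) under (A1)–(A4), the shares exist and equal*
$$r_i(s)=\frac{s_i}2\big\langle\operatorname{tr}(C_iW^{-1}C_i^\top)\big\rangle,\qquad W=\sum_js_jW_j. \tag{6}$$
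*The function $\rho$ is a rank function, and $r$ maps $(0,\infty)^m$ onto $\operatorname{ri}\mathcal B(\rho)$. Moreover, $r(s)=r(s')$ if and only if $s_i'/s_i$ is constant on each component of $\rho$.*

**Proof.** Write $W_S=\sum_{i\in S}s_iW_i$ and $G_S=\sum_{i\in S}s_iC_i^\top C_i$.

*Step 1: invariance.* The definition of $W_i$ gives $\Phi(\tau,t)N_S(t)\subset N_S(\tau)$ for $\tau\le t$. Thus $\dim N_S(t)$ is monotone and stationary, hence constant, and $N_S(t)=\Phi(t,0)N_S(0)$. It follows that $C_i(t)N_S(t)=0$ for $i\in S$ and almost every $t$. By stationarity, the rows of $C_i$ lie in the range of $W_S$ almost surely.

*Step 2: a conservation law for each group.* We claim that
$$\tfrac12\langle\operatorname{tr}(W_S^+G_S)\rangle=\rho(S). \tag{7}$$
By Step 1 and the Gram–Schmidt procedure, $N_S(t)^\perp$ has a locally Lipschitz orthonormal frame $U(t)$. Let $X=U^\top W_SU>0$. Using $W_SU=UX$, $\operatorname{tr}(U^\top\dot U)=0$ and (4), we obtain
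$$\frac d{dt}\log\det X=\operatorname{tr}(W_S^+\dot W_S)=\operatorname{tr}(W_S^+G_S)-2\operatorname{tr}(\Pi_SA_u).$$
Now $\det X$ is the product of the nonzero eigenvalues of $W_S$, so $\log\det X$ is finite and stationary. The time average of the left side therefore tends to zero in probability. On the right, the first term is nonnegative and the second is bounded. Birkhoff's theorem gives (7), including the finiteness of its left side.

Taking $S=[m]$ gives $r([m];s)=\rho([m])$. Clearly $r(cs)=r(s)$ for $c>0$. Changing each gain by a factor within $e^{\pm\epsilon}$ changes the integrand $s_i\operatorname{tr}(C_iW^{-1}C_i^\top)$ by a factor within $e^{\pm2\epsilon}$. Hence $r$ is continuous, and Birkhoff's theorem applies to these integrands outside a single null set for all $s$.

*Step 3: the shares equal $r$.* First let $x_0$ be Gaussian. Then
$$I(y_0^t;x_s(0))\le I(x_u(0);x_s(0))+I(y_0^t;x_s(0)\mid x_u(0))=O(\log t),$$
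because the last term is half the log-determinant of a matrix of polynomial growth. By Lemma 3.1 we may reveal $x_s(0)$.

The error covariance of $x_u(t)$ is then $Y(t)^{-1}$, where
$$\dot Y=-A_u^\top Y-YA_u+G_{[m]},\qquad Y(0)>0.$$
A Gaussian measurement of $x_u(0)$ carries finite information and can add any positive definite matrix to $Y(0)$. By Lemma 3.1, the initial values $Y(0)$, $Y(0)+W(0)$ and $W(0)$ all give the same shares. For the last one, $Y=W$ by (4), and Birkhoff's theorem gives (6).

For general $x_0$, let primes refer to the Gaussian initial state with the same mean and covariance. Affine estimators have the same error covariances in both models. Hence $I_i(t)\le I_i'(t)$, and the maximum entropy property gives $h(x_0\mid y_0^t)\le h(x_0'\mid {y'}_0^t)$. By Lemma 2.2,
$$\sum_i\big[I_i'(t)-I_i(t)\big]\le h(x_0')-h(x_0)<\infty,$$
so the shares coincide.

*Step 4: substitution.* For $j\ne i$, the share $r_i$ is nonincreasing in $s_j$. Since the total is fixed, $r(S;s)$ is nonincreasing in the gains outside $S$ and nondecreasing in those inside $S$.

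Fix $s$ and $\emptyset\ne S\ne[m]$, and consider the nonincreasing function
$$\psi(\delta)=r(S;s^{S,\delta})=\tfrac12\big\langle\operatorname{tr}[(W_S+\delta W_{S^c})^{-1}G_S]\big\rangle .$$
For $c$ in the range of $W_S$, as $\delta\downarrow0$,
$$c^\top(W_S+\delta W_{S^c})^{-1}c=\sup_\xi\big\{2c^\top\xi-\xi^\top(W_S+\delta W_{S^c})\xi\big\}\ \uparrow\ c^\top W_S^+c.$$
Step 1, monotone convergence and (7) give $\psi(0+)=\rho(S)$. The same argument for $S^c$, with homogeneity, gives $\psi(\infty)=g(S)$.

Suppose that $\psi$ takes the same value at two points. Its integrand is a nonincreasing rational function of $\delta$. It is almost surely constant between those points, and hence constant everywhere. Consequently,
$$\psi\ \text{is constant if }S\text{ is a separator, and strictly decreasing otherwise.} \tag{8}$$

With $\delta=\max_{j\notin S}s_j/\min_{i\in S}s_i$, monotonicity and homogeneity give $r(S;\mathbf 1^{S,\delta})\le r(S;s)\le\rho(S)$. Thus
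$$r(S;s)\to\rho(S)\quad\text{whenever}\quad \max_{j\notin S}s_j\big/\min_{i\in S}s_i\to0. \tag{9}$$

In particular $\rho(S)=\sup_sr(S;s)$, so $\rho$ is nondecreasing. Given $S$ and $T$, use gain $1$ on $S\cap T$, gain $\delta$ on the rest of $S\cup T$, and gain $\delta^2$ elsewhere. Then
$$\rho(S)+\rho(T)\ge r(S;s)+r(T;s)=r(S\cap T;s)+r(S\cup T;s).$$
By (9), the right side tends to $\rho(S\cap T)+\rho(S\cup T)$ as $\delta\to0$. So $\rho$ is a rank function. Now (8) and (P2) show that $r(s)\in\operatorname{ri}\mathcal B(\rho)$.

*Step 5: every point is attained.* Let $q\in\operatorname{ri}\mathcal B(\rho)$. Fix one gain in each component at $1$, and let $J$ index the other gains. For nonempty $S\subset J$, neither $S$ nor $S^c$ is a separator.

In case (a) of Lemma 3.2, (9) gives $r(S;s^k)\to\rho(S)>q(S)$. In case (b), (9) applied to $S^c$ gives $r(S;s^k)\to\rho([m])-\rho(S^c)<q(S)$. Hence some $s$ has $r_i(s)=q_i$ for all $i\in J$. The remaining coordinates also agree, since $r(K;s)=\rho(K)=q(K)$ for each component $K$.

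*Step 6: uniqueness.* Let $r(s)=r(s')$, and let $S$ be a nonempty proper superlevel set of $i\mapsto s_i'/s_i$. Rescale $s'$ so that $s'\ge s$ on $S$ and $s'\le\delta s$ on $S^c$, with $\delta<1$. Then
$$r(S;s')\ge\psi(\delta)\ge\psi(1)=r(S;s).$$
Equality holds throughout, so $S$ is a separator by (8). By (P1), the ratio is constant on components.

Conversely, let $K$ be a component. The shares $r_i$, $i\in K$, are nonincreasing in the gains outside $K$ and have a constant sum. They are therefore independent of those gains. By homogeneity they are also unchanged by a common scaling of the gains in $K$. ∎

**Remark 3.5.** Statement (8) is a waterbed effect across sensors. Unless $S$ is a separator, amplifying the sensors outside $S$ by a common factor strictly lowers the normalized error of $S$. It raises their own normalized error by exactly the same amount.

### 3.4 Filtering Limits in Nonlinear Systems

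Let $z=(z_1,\dots,z_m)$ be any measurable stationary process on $\mathbb R$ with $\mathbb E|z(0)|^2<\infty$. The outputs of a nonlinear plant in steady state, with or without process noise, are the main example. The Kolmogorov–Sinai entropy of a group of outputs is
$$\mathcal H(S)=\sup_Q\lim_{n\to\infty}\frac1nH(Q_0,\dots,Q_{n-1})\in[0,\infty].$$
Here $Q$ ranges over the finite-valued measurable functions on $L^2[0,1]$, and $Q_k=Q(z_S(k+\cdot))$. Entropy functions are classical examples of rank functions (Fujishige, 1978). We use the following assumption.

(A5) For each $i$, either $\mathcal H(\{i\})=\infty$, or the path $z_i$ is almost surely a measurable function of its restriction to $(-\infty,0]$.

**Theorem 3.6.** *For a stationary finite-power process observed through (1), the shares exist and $\bar I(s)\in\mathcal P(\mathcal H)$ for every $s$. Under (A5), every $q$ with $0<q(S)<\mathcal H(S)$ for all nonempty $S$ is attained, and*
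$$\overline{\{\bar I(s):s\in(0,\infty)^m\}}=\mathcal P(\mathcal H).$$

**Proof.** Take $z$ as the message, extend the noises to all of $\mathbb R$, and allow zero gains.

*Step 1: monotonicity and continuity.* By stationarity and martingale convergence, the shares exist and equal $r_i(s)=s_i\mathcal E_i(s)/2$, where
$$\mathcal E_i(s)=\mathbb E\big|z_i(0)-\mathbb E[z_i(0)\mid y_{-\infty}^0]\big|^2 .$$
Let $F(s)=r([m];s)=\lim_t I(y_0^t;z)/t$. Lowering a gain is equivalent to adding independent noise. So each $\mathcal E_i$ is nonincreasing and $F$ is nondecreasing in $s$. Therefore $r(S;s)=F(s)-r(S^c;s)$ is nonincreasing in the gains outside $S$ and nondecreasing in those inside $S$.

For $s\le s'$, the inequality $F(s)\le F(s')$ gives
$$\sum_is_i\big[\mathcal E_i(s)-\mathcal E_i(s')\big]\le\sum_i(s_i'-s_i)\,\mathbb E|z_i(0)|^2 .$$
Every term on the left is nonnegative, so $r$ is continuous on $(0,\infty)^m$.

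*Step 2: the upper bound.* Choose a finite quantizer $Q$ of $z_S|_{[0,1]}$ with mean-square error at most $\epsilon$. By the chain rule and Lemma 2.2, applied conditionally on $Q_0,\dots,Q_{n-1}$,
$$I\big((y_S)_0^n;z_S\big)\le H(Q_0,\dots,Q_{n-1})+\tfrac12n\epsilon\max_is_i .$$
Dividing by $n$ and letting $n\to\infty$ and $\epsilon\to0$ gives $r(S;s)\le F(s^{S,0})\le\mathcal H(S)$.

*Step 3: large gains.* A channel with integer gain $k$ is equivalent to $k$ independent channels of gain $1$, because their sum is a sufficient statistic. Represent the channels in $S$ in this way. On any time interval, the observed σ-algebras then increase with $k$. By the law of large numbers, their limit is generated by $z_S$ on that interval, together with noises independent of $(z,v_{S^c})$.

In particular, $H(Q_0\mid(y_S)_0^1)\to0$ for every $Q$. Since
$$I\big((y_S)_0^n;z_S\big)\ge H(Q_0,\dots,Q_{n-1})-nH\big(Q_0\mid(y_S)_0^1\big),$$
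we obtain $F(k\mathbf 1_S)\to\mathcal H(S)$.

*Step 4: the other sensors do not lower this limit.* Fix $b>0$ and put $s^k=k\mathbf 1_S+b\mathbf 1_{S^c}$. We claim that
$$r(S;s^k)\to\mathcal H(S). \tag{10}$$
If $\mathcal H(S)=\infty$, this follows from $r(S;s^k)\ge F(k\mathbf 1_S)-\frac b2\mathbb E|z(0)|^2$.

Otherwise, (A5) implies that the past of $z_S$ determines its whole path. By Step 3 and martingale convergence,
$$r(S^c;s^k)\ \downarrow\ R:=\frac b2\,\mathbb E\Big|z_{S^c}(0)-\mathbb E\big[z_{S^c}(0)\mid(y_{S^c})_{-\infty}^0,\ z_S\big]\Big|^2,$$
where the conditioning is on the whole path $z_S$. The chain rule, the conditional form of Lemma 2.2 and stationarity give
$$I(y_0^t;z)=I(y_0^t;z_S)+I(y_0^t;z\mid z_S)\ge I\big((y_S)_0^t;z_S\big)+tR.$$
Thus
$$r(S;s^k)=F(s^k)-r(S^c;s^k)\ge F(k\mathbf 1_S)+R-r(S^c;s^k)\to\mathcal H(S).$$
Together with Step 2, this proves (10).

*Step 5: attainability.* Let $J=\{i:\mathcal H(\{i\})>0\}$. Fix the other gains at $1$; their shares vanish by Step 2. Let $q$ vanish outside $J$ and satisfy $0<q(S)<\mathcal H(S)$ for all nonempty $S\subset J$.

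Condition (a) of Lemma 3.2 follows from (10) and the monotonicity in Step 1. Condition (b) follows from $r_i(s)\le s_i\mathbb E|z_i(0)|^2/2$. Hence $q$ is attained.

Such vectors exist, since any small positive multiple of $\mathbf 1_J$ qualifies. A proper convex combination of one of them with any point of $\mathcal P(\mathcal H)$ also qualifies. They are therefore dense in $\mathcal P(\mathcal H)$. ∎

**Corollary 3.7.** *Let $\dot x=f(x)$ and $z_i=c_i(x)$, with $f$ and $c_i$ real-analytic. Let $x_0$ have a compactly supported invariant law $\mu$ of entropy $h_\mu$. Then the closure of the set of shares is $\mathcal P(\mathcal H)$. If each output path determines $x_0$ almost surely, this set is $\{q\ge0:\sum_iq_i\le h_\mu\}$.*

**Proof.** The output paths are analytic in time, so (A5) holds. In the second case, every nonempty group of outputs generates the full σ-algebra, and $\mathcal H(S)=h_\mu$. ∎

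In the linear case the total rate is independent of the gains, so the shares stay on the face $\mathcal B(\rho)$. Stationary outputs have finite power, so their total rate tends to zero with the gains, and the whole polymatroid appears.

## 4. Channel-wise Limitations of Control

### 4.1 General Control Trade-offs

**Lemma 4.1.** *Every admissible scheme satisfies, for every $S$,*
$$I\big((e_S)_0^t;x_0\big)\le\frac12\sum_{i\in S}\int_0^t\mathbb E|u_i|^2d\tau .$$

**Proof.** The mutual information is at most the mean divergence of the law of $(e_S)_0^t$ given $x_0$ from Wiener measure. The law of a Brownian motion plus an adapted drift has divergence at most half the expected energy of the drift (Lehec, 2013, Proposition 1). ∎

### 4.2 Control Trade-offs in LTI Systems

In this subsection, $g(S)$ is the sum of the poles with positive real part that are uncontrollable from the inputs outside $S$. Poles on the imaginary axis are allowed.

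**Proposition 4.2.** *Let the LTI plant (3) be stabilizable, and assume (A3).*

*(i) If capacities $\mathcal C_i$ satisfy $\mathcal C(S)>g(S)$ for all nonempty $S$, then some constant-gain scheme with static linear state feedback is mean-square stabilizing and has $p_i<\mathcal C_i$ for all $i$.*

*(ii) Every admissible mean-square stabilizing scheme has $p(S)\ge g(S)$ for all $S$.*

**Proof.** Part (ii) is proved with Theorem 4.4(ii) below.

For (i), let $A_u$ contain all poles with nonnegative real part. If there are none, take $u=0$. Otherwise apply Theorem 3.4 to the constant coefficients $(A_u+\alpha I)^\top$ and $B_i^\top$, with $\alpha>0$. The shift increases each $g(S)$ by at most $\alpha\dim x$, so the strict inequalities persist for small $\alpha$.

Apply (P3) to $\mathcal C-\epsilon\mathbf 1$ with $\epsilon$ small, and approximate the resulting base from $\operatorname{ri}\mathcal B(\rho)$. This gives gains $s$ and a matrix $W>0$ such that
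$$(A_u+\alpha I)W+W(A_u+\alpha I)^\top=G:=\sum_is_iB_iB_i^\top,\qquad r_i=\frac{s_i}2\operatorname{tr}(B_i^\top W^{-1}B_i)<\mathcal C_i. \tag{11}$$
Take $u_i=-\sqrt{s_i}B_i^\top W^{-1}x_u$. The closed-loop matrix $\bar A=A_u-GW^{-1}$ satisfies
$$\bar AW+W\bar A^\top+G=-2\alpha W. \tag{12}$$
Hence $\bar A$ is Hurwitz, and the stationary covariance of $x_u$ is at most $W$. So $p_i\le r_i<\mathcal C_i$. The stable modes remain bounded in mean square. ∎

The same gains settle the multiplicative-noise problem, including its boundary.

**Corollary 4.3.** *Consider*
$$dx=Ax\,dt+\sum_{i=1}^m\bar b_iu_i\,(dt+\sigma_idw_i),$$
*with scalar inputs $u_i$, independent scalar Brownian motions $w_i$ and $\sigma_i>0$. Some feedback $u=Kx$ gives $\mathbb E|x_t|^2\to0$ from every initial state if and only if $(A,[\bar b_1\cdots\bar b_m])$ is stabilizable and*
$$\sum_{i\in S}\frac1{2\sigma_i^2}>g(S)\qquad\text{for every nonempty }S\subset[m].$$

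**Proof.** Let $K_i$ be the rows of $K$, and let $A_K=A+\sum_i\bar b_iK_i$. The second moment evolves by the order-preserving semigroup $e^{t\mathcal L}$, where
$$\mathcal L\Sigma=A_K\Sigma+\Sigma A_K^\top+\sum_i\sigma_i^2(K_i\Sigma K_i^\top)\,\bar b_i\bar b_i^\top .$$

*Sufficiency.* Use (11) with $\mathcal C_i=1/(2\sigma_i^2)$, and set $u_i=-s_iB_i^\top W^{-1}x_u$. On the autonomous block $x_u$ we have $K_iWK_i^\top=2s_ir_i$. So (12) gives
$$\mathcal LW=-2\alpha W-\sum_is_i(1-2\sigma_i^2r_i)B_iB_i^\top\le-2\alpha W.$$
Thus $\mathbb E|x_u|^2$ decays exponentially. So does the second moment of the stable modes, which are driven by $u$.

*Necessity.* Stability makes $\Sigma=\int_0^\infty e^{t\mathcal L}I\,dt$ finite and positive definite, with $\mathcal L\Sigma=-I$. Hence $A_K$ is Hurwitz, and the pair is stabilizable.

Only sets with $g(S)>0$ need checking. For such $S$, the controllability decomposition gives a matrix $L$ of full row rank with $LA=A'L$, $\operatorname{tr}A'=g(S)$, and $L\bar b_j=0$ for $j\notin S$. Normalize it so that $L\Sigma L^\top=I$. Put $\theta_i=(K_i\Sigma K_i^\top)^{1/2}|L\bar b_i|$. The Cauchy–Schwarz inequality for $\Sigma$ gives $|K_i\Sigma L^\top L\bar b_i|\le\theta_i$. Therefore
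$$0>\operatorname{tr}\big[L(\mathcal L\Sigma)L^\top\big]\ge2g(S)+\sum_{i\in S}(\sigma_i^2\theta_i^2-2\theta_i)\ge2g(S)-\sum_{i\in S}\sigma_i^{-2}.\qquad∎$$

If each input alone can control all the unstable poles, only the inequality for $S=[m]$ remains. The total capacity then decides stabilizability, with no reallocation and no mixing of channels.

### 4.3 Control Trade-offs in LTV Systems

In this subsection, let
$$W_i(t)=\int_t^\infty\Phi(t,\tau)B_i(\tau)B_i(\tau)^\top\Phi(t,\tau)^\top d\tau .$$
These are the Gramians of Section 3.3, evaluated at time $-t$, for the dual coefficients $A_u(-t)^\top$ and $B_i(-t)^\top$. Define $N_S$, $\Pi_S$, $\rho$, $g$ and $r$ from them as before, with $B_i^\top$ in place of $C_i$.

(A6) $A_s$ is uniformly exponentially stable, and $\sum_iW_i(t)\ge cI$ for some $c>0$ and all $t$.

**Theorem 4.4.** *Let the plant (3) be in modal form and satisfy (A1)–(A3) and (A6).*

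*(i) For any constant gains, the feedback $u_i=-\sqrt{s_i}B_i^\top W^{-1}x_u$, with $W=\sum_js_jW_j$, is mean-square stabilizing and has $p_i=\bar I_i=r_i(s)$. These vectors fill $\operatorname{ri}\mathcal B(\rho)$.*

*(ii) Every admissible mean-square stabilizing scheme has $p(S)\ge g(S)$ for all $S$.*

**Proof.** We begin with (ii), whose proof does not use (A6). We may assume that $N_{S^c}\ne\{0\}$, since otherwise $g(S)=0$. Let the rows of $L$ be an orthonormal basis of $N_{S^c}(0)$, and put $L_t=L\Phi(0,t)$. By Step 1 of Theorem 3.4 for the dual system, the rows of $L_t$ span $N_{S^c}(t)$, and $L_tB_j(t)=0$ almost everywhere for $j\notin S$. Hence
$$L_tx_u(t)=Lx_u(0)+\sum_{i\in S}\int_0^tL_\tau B_i\,d\eta_i .$$
The sum is a function of $(e_S)_0^t$. With $M=\sup_t\mathbb E|x_t|^2$, the maximum entropy property gives
$$I\big((e_S)_0^t;x_0\big)\ge h(Lx_u(0))-\tfrac12\log\det(2\pi eM\,L_tL_t^\top).$$
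The first term is finite by (A3). Since $\dot L_t=-L_tA_u$,
$$\frac d{dt}\,\tfrac12\log\det(L_tL_t^\top)=-\operatorname{tr}\big[(I-\Pi_{S^c})A_u\big],$$
whose mean is $-g(S)$. Therefore
$$\liminf_{t\to\infty}\frac1tI\big((e_S)_0^t;x_0\big)\ge g(S), \tag{13}$$
and Lemma 4.1 proves (ii).

For (i), we have $\dot W=A_uW+WA_u^\top-G$, with $G=\sum_is_iB_iB_i^\top$. Differentiation shows that the transition matrix of $A_u-GW^{-1}$ is
$$\Psi_t=W(t)\Phi(0,t)^\top W(0)^{-1},$$
which decays exponentially. It also shows that $W$ solves the closed-loop second-moment equation. Thus
$$\mathbb E[x_u(t)x_u(t)^\top]=W(t)+\Psi_t\big(\mathbb E[x_u(0)x_u(0)^\top]-W(0)\big)\Psi_t^\top .$$
With (A6), this gives mean-square stability of the whole state, and Birkhoff's theorem gives $\frac1{2t}\int_0^t\mathbb E|u_i|^2d\tau\to r_i(s)$.

Definition 2.1 now gives $\limsup_t I_i(t)/t\le r_i(s)$. By Lemma 2.2 and (13) with $S=[m]$, we also have $\liminf_t\sum_iI_i(t)/t\ge\sum_ir_i(s)$. Hence $\bar I_i=r_i(s)$ for each $i$. Theorem 3.4 gives the range. ∎

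By (P3), constant gains therefore serve every capacity vector with $\mathcal C(S)>g(S)$ for all nonempty $S$. The equality $p_i=\bar I_i$ says that each channel runs at capacity. In the terms of Theorem 3.4 of Wan et al. (2022), the divergence rate $\bar D(\mu_e\|\mu_w)$ vanishes.

## 5. Conclusions

Under the stated assumptions, the division of the total information rate among channels is limited only by what each group of channels can observe or control. Constant scalar gains reach every interior division within those limits. We have not treated unstable linear plants with a fixed level of process noise, or nonlinear control. Uniqueness of the gains in Theorem 3.6 also remains open.

## Appendix A: Shares in a Second-Order System

Let $A_u=\operatorname{diag}(a_1,a_2)$ with $a_1,a_2>0$, and let $C_1=[1\ \ 1]$ and $C_2=[1\ \ 0]$. Formula (6) gives
$$\bar I_2=\frac{a_1s_2}{s_2+\kappa s_1},\qquad \bar I_1=a_1+a_2-\bar I_2,\qquad \kappa=\Big(\frac{a_1-a_2}{a_1+a_2}\Big)^2 .$$
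If $a_1\ne a_2$, then $\bar I_2$ sweeps the interval $(0,a_1)$ once as $s_2/s_1$ increases. If $a_1=a_2$, each sensor observes only one mode. Both singletons are then separators, and the shares cannot be moved.

Now add a third sensor $C_3=[0\ \ 1]$, and let $P=W^{-1}$, so that $P_{12}\neq0$. Differentiating (6) gives
$$\frac{\partial r_2}{\partial\log s_3}=-\frac{s_2s_3P_{12}^2}{4a_2},\qquad \frac{\partial r_3}{\partial\log s_2}=-\frac{s_2s_3P_{12}^2}{4a_1}.$$
For $a_1\ne a_2$, the share map is therefore not a gradient in $\log s$. By contrast, for $A_u=aI$ it is the gradient of $a\log\det W$.

## Appendix B: Assumption (A5) Cannot Be Dropped

Let $a_k,b_k$, $k\in\mathbb Z$, be independent fair signs. Let $U$ be independent of them and uniform on $[0,1)$. With $k=\lfloor t+U\rfloor$, set
$$z_1(t)=a_{k-1},\qquad z_2(t)=(a_k,b_k).$$
This process is stationary, with $\mathcal H(\{1\})=\log2$ and $\mathcal H(\{2\})=\mathcal H(\{1,2\})=2\log2$. So $(\log2,\log2)\in\mathcal P(\mathcal H)$.

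Conditioning on the signs and on $\lfloor NU\rfloor$ in Lemma 2.2 gives $I(y_0^t;U)\le\log N+O(t/N)$ for every integer $N$. By Lemma 3.1 we may reveal $U$.

Let $\iota(s)\le\log2$ be the information carried by a fair sign observed for unit time with gain $s$. Sensor 2 sees each $a_k$ before sensor 1 does. Lemma 2.2 therefore gives
$$\bar I_2=2\iota(s_2),\qquad \bar I_1=\iota(s_1+s_2)-\iota(s_2).$$
Hence $\bar I_1+\bar I_2/2\le\log2$ for all gains, and $(\log2,\log2)$ is not in the closure of the attainable set.
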